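# Preference-based Teaching of Overlapping Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single box, ball or halfspace in $\mathbb R^d$ can be taught in the preference-based model with a number of examples that does not depend on $d$. For unions of such objects, bounds of this kind were known only when the objects are disjoint or when there are just two of them. We show that they hold for unions of any number $k$ of arbitrarily overlapping objects, but that the linear dependence on $k$ found in the disjoint case can fail. For boxes, the preference-based teaching dimension is of order $k\min\{k,d\}$, up to a factor $\log k$. In particular, the recursive teaching dimension of $k$-term DNF over $n\ge k$ variables lies between $\Omega(k^2)$ and $O(k^2\log k)$, however large $n$ is. Unions of balls need $\Omega(k^2)$ examples in some dimensions but at most $8k$ once $d\ge k$. Unions of halfspaces never need more than $k+1$.

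## 1 Introduction

In the preference-based model of Gao, Ries, Simon and Zilles [7], a concept is conveyed as follows:

- Teacher and student fix a concept class $\mathcal L$ and a preference relation on it.
- The teacher shows some examples labeled by the target $L\in\mathcal L$.
- The student answers with her favorite among the concepts that fit these examples.

The worst-case number of examples under an optimal preference relation is the *preference-based teaching dimension* (PBTD). The model meets the criterion of Goldman and Mathias [8] for the absence of collusion. On finite classes, the PBTD equals the recursive teaching dimension (RTD) of [17].

A central insight of [7] is that preferences can remove the dependence on the dimension. If the student optimizes a suitable quantity, then one extremal example fixes $d$ real parameters at once. In this way, a box or a ball is taught with two examples and a halfspace with at most six.

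Does this survive when several objects are combined? Gao, Kirkpatrick, Ries, Simon and Zilles [6] took up this question. For *disjoint* unions of several types of objects, they obtained bounds that are linear in the number $k$ of objects and independent of $d$. For overlapping objects they treated only $k\le2$. The general case has, to our knowledge, remained open. Its difficulty is that an object can hide behind others, so that no extremal example belongs to it. It also contains a basic problem about Boolean functions, since a $k$-term DNF formula is a union of $k$ boxes in $\{0,1\}^n$.

General results do not answer the question. The inequality $\mathrm{RTD}(\mathcal L)\le\log|\mathcal L|$ from [4] gives $O(kn)$ for $k$-term DNF, which is also the known bound on its average classical teaching dimension [13]. The RTD of a finite class is at most quadratic in the VC-dimension [10], and this is tight in general [9]. However, all our classes have VC-dimension at least $d$. The work [12] on polytopes concerns a different task, namely teaching a cell of a given hyperplane arrangement.

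We will show the following:

(i) Unions of $k$ halfspaces have PBTD at most $k+1$ (Section 4).

(ii) Unions of $k$ boxes in $\mathbb R^d$ or $\mathbb Z^d$ have PBTD between $\Omega(k\min\{k,d\})$ and $O(k\min\{k,d\}\log k)$. This is our main result. For $k$-term DNF over $n\ge k$ variables, we obtain an RTD between $\Omega(k^2)$ and $O(k^2\log k)$ (Section 5).

(iii) Unions of $k$ balls have PBTD $O(k^3\log k)$ in every dimension. Their PBTD is not monotonic in $d$: it is $\Omega(kd)$ for $d\le k/5$ and at most $8k$ for $d\ge k$ (Section 6).

Up to a factor $2$, the lower bounds apply to every teacher/student pair that is valid in the sense of [8]. Two quantitative gaps remain: a factor $\log k$ for boxes, and a polynomial factor for balls when $d<k$. We count examples only and make no claim about running time.

The upper bounds build on the staged preference rules and the touching examples used in [7] for a single halfspace. We also borrow from query learning. Presenting the first witness in a fixed order goes back to [8], and the halving argument is standard [14]. Fixing coordinates to eliminate terms is in the spirit of [2], looking at a concept monotonically from a base point is in the spirit of [3], and discovering relevant coordinates one at a time follows [1].

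## 2 Basic Definitions and Facts

Logarithms have base $2$, and $k\ge2$ throughout. A *concept class* $\mathcal L$ is a family of subsets of a universe $\mathcal X$. A *sample* is a finite subset of $\mathcal X\times\{+,-\}$. A concept is *consistent* with a sample if it contains its positive points and none of its negative points.

**Definition 1 ([7]).** Let $\prec$ be a strict partial order on $\mathcal L$. A *teaching set* for $L\in\mathcal L$ is a sample $T$ consistent with $L$ such that $L'\prec L$ for every other $L'\in\mathcal L$ consistent with $T$. The number $\mathrm{PBTD}(\mathcal L)$ is the least $c$ such that, for some $\prec$, every concept has a teaching set of size at most $c$.

We use two facts from [7]: passing to a subclass does not increase the PBTD, and $\mathrm{PBTD}=\mathrm{RTD}$ on finite classes.

For $A\in\{\mathbb R,\mathbb Z\}$, a *box* is a set $[l,u]=\{x\in A^d: l\le x\le u\}$ with $l,u\in A^d$ and $l\le u$. Inequalities between vectors are coordinatewise. We call $l$ and $u$ the *lower* and the *upper corner*. We study the following classes, all of which contain the empty union:

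- $\mathcal H_{k,d}$: unions of at most $k$ closed halfspaces in $\mathbb R^d$;
- $\mathcal B_{k,d}(A)$: unions of at most $k$ boxes in $A^d$;
- $\mathcal S_{k,d}$: unions of at most $k$ closed balls of positive radius in $\mathbb R^d$;
- $\mathrm{DNF}_{k,n}$: subsets of $\{0,1\}^n$ defined by DNF formulas with at most $k$ terms.

**Cubes.** We say that $\mathcal L$ *contains a $D$-cube* if there are pairwise disjoint sets $M,R_1,\dots,R_D$, with all $R_i$ non-empty, such that $M\cup\bigcup_{i\in I}R_i\in\mathcal L$ for every $I\subseteq\{1,\dots,D\}$. A teacher/student pair is *valid* [8] if the student returns the target on every consistent superset of the teacher's sample. The following argument is known [7, 11].

**Lemma 1.** *If $\mathcal L$ contains a $D$-cube, then $\mathrm{PBTD}(\mathcal L)\ge D$, and every valid pair uses at least $D/2$ examples for some concept.*

*Proof.* A $\prec$-minimal concept of the cube must be distinguished from its $D$ neighbors, which takes an example in each $R_i$.

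Now consider a valid pair and two concepts of the cube that differ exactly on $R_i$. One of their two samples has a point in $R_i$, since otherwise the union of the samples is consistent with both. Averaging the $D2^{D-1}$ edges over the $2^D$ concepts gives the bound. ∎

For unions of bounded objects, cubes can be combined by translating them far apart. Then both their dimensions and their numbers of objects add up. In particular, $\mathcal B_{k,d}(A)$ and $\mathcal S_{k,d}$ contain a $k$-cube.

## 3 A Technique for Composing Preference Relations

In this section, we turn the staged rules of [7] into a tool that allows the number and the nature of the stages to depend on the target.

**Definition 2.** A *move* on a class $\mathcal C$ consists of a map $\varphi$ from $\mathcal C$ to a linearly ordered set and, for every $L\in\mathcal C$, a sample $S(L)$ consistent with $L$, such that
$$L'\in\mathcal C\text{ is consistent with }S(L)\ \Longrightarrow\ \varphi(L')\le\varphi(L).$$
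Its *cost* for $L$ is $|S(L)|$.

A *plan* for $\mathcal L$ starts with the *current class* $\mathcal C=\mathcal L$. It repeatedly selects a move on $\mathcal C$, obtains the value $\varphi(L)$ of the target $L$, and replaces $\mathcal C$ by $\{L'\in\mathcal C:\varphi(L')=\varphi(L)\}$. An object is *known* if it is a function of the values obtained so far. Each selected move must be known. For every target, the plan must stop after finitely many moves with $\mathcal C=\{L\}$.

**Lemma 2.** *If $\mathcal L$ has a plan of total cost at most $c$ for every target, then $\mathrm{PBTD}(\mathcal L)\le c$.*

*Proof.* The runs for two distinct concepts $L',L$ coincide until some move gives them different values. Put $L'\prec L$ if $L'$ has the smaller value there. This is a lexicographic, hence linear, order.

Let $T(L)$ be the union of the samples used in the run for $L$. If $L'\ne L$ is consistent with $T(L)$, then $\varphi(L')\le\varphi(L)$ holds at the separating move. Thus $L'\prec L$. ∎

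Most of our plans are assembled from three building blocks.

**Lemma 3.** *A plan can do each of the following.*

1. *(Search) Given a known family of samples of size at most $c$, either make known a member that is consistent with $L$, at cost at most $c$, or make known that there is none, at cost $0$.*
2. *(Optimization) Given a known set $Y\subseteq\mathbb R^d$ and a known continuous function $g$, make known a minimizer of $g$ on $L\cap Y$ at cost $1$. Here $L\cap Y$ must be non-empty and compact for all concepts of the current class.*
3. *(Halving) If the current class $\mathcal C$ is finite, finish at cost at most $\log|\mathcal C|$.*

*Proof.* 1. Well-order the family and append a largest value "none". Let $\varphi(L)$ be the first member consistent with $L$, and use this member as $S(L)$. If there is no such member, put $\varphi(L)=$ "none" and $S(L)=\emptyset$.

2. Order $Y$ by the value of $g$, and break ties lexicographically. By compactness, $L\cap Y$ has a least element. Take it as $\varphi(L)$ and present it as a positive example.

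3. Search for a labeled example that is consistent with at most half of $\mathcal C$, and repeat. Each success halves the class. At most one concept can yield "none", because two concepts disagree at some point and one of the two labels of this point qualifies. ∎

## 4 Preference-based Teaching of Unions of Halfspaces

We begin with the class in which overlaps cause no harm. The proof applies the touching argument of [7] to the polar polytope.

**Theorem 1.** *$\mathrm{PBTD}(\mathcal H_{k,d})\le k+1$. If $d\ge2$ and $k\ge6$, then $\mathrm{PBTD}(\mathcal H_{k,d})\ge\lfloor k/2\rfloor$.*

*Proof.* Search for a negative example. If there is none, then $L=\mathbb R^d$. Otherwise take it as the origin. The halfspaces of $L$ then have the form $\{x:\langle a_i,x\rangle\ge1\}$. Let $P(L)$ be the convex hull of $0$ and the $a_i$. We have
$$L=\{x:\max_{a\in P(L)}\langle a,x\rangle\ge1\}.$$
The support function of $P(L)$ is non-negative and positively homogeneous. Hence $L$ and $P(L)$ determine each other.

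Let $Q$ be the convex hull of $0$ and the vertices of $P(L)$ that are known so far. Choose closed balls $B_1,B_2,\dots$ with centers $c_1,c_2,\dots$ whose intersection is $Q$. Give each $a\notin Q$ the key $(n,-\|a-c_n\|,a)$, where $n$ is least with $a\notin B_n$. Keys are compared lexicographically.

If $P(L)=Q$, let $\varphi(L)$ be a largest value "none" and let $S(L)=\emptyset$. In this case $L$ becomes known.

Otherwise, let $n$ be least with $P(L)\not\subseteq B_n$. The points of $P(L)$ farthest from $c_n$ are vertices. So the least key on $P(L)\setminus Q$ exists and belongs to a vertex $a$. Let this key be $\varphi(L)$, and consider
$$G=\{a':\langle a'-a,\,a-c_n\rangle\ge0\}.$$
Every point of $G\setminus\{a\}$ is farther from $c_n$ than $a$, and hence has a smaller key. Since $0\in B_n$, we have $0\notin G$. Thus $G=\{a':\langle a',x\rangle\ge1\}$ for some $x$. Put $S(L)=\{(x,+)\}$.

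A concept $L'$ of the current class contains $x$ if and only if $P(L')$ meets $G$. So $x\in L$, and $x\in L'$ implies $\varphi(L')\le\varphi(L)$. This is therefore a move of cost $1$ that makes a new non-zero vertex known. There are at most $k$ such vertices.

For the lower bound, let $m=\lfloor k/2\rfloor$. Cover the complement of an open convex $m$-gon by $m$ halfplanes. Another $m$ halfplanes cut off disjoint corners of the polygon, and each of them may be present or absent. This is an $m$-cube. For $d>2$, take products with $\mathbb R^{d-2}$. ∎

## 5 Preference-based Teaching of Unions of Boxes

The plan for boxes has three stages. Stage 1 produces two short lists of points from which every corner can be approximated up to $O(k)$ coordinates. Stage 2 records the parts of the boundary that these lists do not account for. Stage 3 is halving, after we have shown that only $2^{O(k^2\log k)}$ concepts are left.

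For the analysis, we fix a representation of each $L\in\mathcal B_{k,d}(A)$ by the minimum number of boxes. By compactness, we may take each of them to be maximal among the boxes contained in $L$. We call them *the boxes of $L$*. Each has a *private point*, which lies in no other box of $L$. The plan itself never refers to this representation.

Let $\delta(v,w)$ be the number of coordinates in which $v$ and $w$ differ. Let $v[K\leftarrow x]$ be the point that equals $x$ on the coordinates in $K$ and equals $v$ elsewhere. The unit vectors are denoted by $e_j$, and increments $\varepsilon$ are positive elements of $A$.

A coordinate $j$ *separates* $x$ from $[l,u]$ if $x_j\notin[l_j,u_j]$. If $K$ contains such a coordinate, then every point that agrees with $x$ on $K$ lies outside $[l,u]$.

### 5.1 Stage 1: Approximating the Corners

We first show how to pass from a positive point to the vicinity of a corner.

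**Lemma 4.** *Given a known point $x\in L$, a plan can make known, at cost at most $3k$, a finite set $W$ with the following properties.*

1. *For every $w\in W$, some box $[l,u]$ of $L$ satisfies $\delta(u,w)\le k$.*
2. *Some box $[l,u]$ of $L$ that contains $x$ satisfies $\delta(u,w)\le2k$ for some $w\in W$.*

*Proof.* For a set $F$ of coordinates, let $Y_F=\{y\ge x: y_j=x_j\text{ for all }j\in F\}$. Start with $F=\emptyset$. Search for points $y\in L$ and $q\notin L$ in $Y_F$ such that $q\le y$ and they differ in a single coordinate $j$. If there are such points, add $j$ to $F$ and repeat.

A box $[l,u]$ of $L$ that contains $y$ has $l_j>q_j\ge x_j$. It therefore meets the old set $Y_F$ but not the new one. Hence there are at most $k$ successes, of total cost at most $2k$.

At the end, $L\cap Y_F$ is downward closed in $Y_F$, as one sees by lowering one coordinate at a time. Let $W$ be the set of its maximal points. If $w\in W$ lies in the box $[l,u]$ of $L$, then $u[F\leftarrow x]$ lies in $L\cap Y_F$ and dominates $w$. So $w=u[F\leftarrow x]$. This proves the first property and shows that $|W|\le k$.

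Present $W$ as positive examples. Every consistent $L'$ of the current class satisfies $L'\cap Y_F\supseteq L\cap Y_F$. So $\varphi(L)=L\cap Y_F$, with a linear order in which proper supersets come first, is a move. It makes $W$ known at cost at most $k$.

For the second property, extend $F$ to a set $K$ with $|K|\le2k$ that separates $x$ from all boxes of $L$ not containing $x$. Among the boxes of $L$ containing $x$, choose $[l,u]$ with $\sum_{j\notin K}u_j$ maximal. Take $w\in W$ with $w\ge u[F\leftarrow x]$.

By downward closure, $w[K\leftarrow x]$ lies in some box $[l',u']$ of $L$. This box contains $x$ by the choice of $K$. Outside $K$ we have $u'\ge w\ge u$, and the choice of $u$ forces equality. Thus $\delta(u,w)\le2k$. ∎

We can afford only about $k$ applications of Lemma 4, so each of them must be guaranteed to find something new. Let $Z$ be a known finite set of points. A *novelty witness* for $Z$ consists of a positive example $y$ and negative examples $y+\varepsilon_je_j$ for $j\in D$, where $|D|\le224k\log k$, such that every $z\in Z$ satisfies at least one of the following:

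- $z_j<y_j$ for more than $4k$ coordinates $j$;
- $z_j\ge y_j+\varepsilon_j$ for more than $4k$ coordinates $j\in D$.

Suppose that $L$ is consistent with such a witness and that $[l,u]$ is a box of $L$ containing $y$. Then $u\ge y$, and $u_j<y_j+\varepsilon_j$ for $j\in D$. Therefore
$$\delta(u,z)>4k\quad\text{for all }z\in Z.\tag{1}$$

Stage 1 starts with $Z^+=\emptyset$ and repeats the following until the search fails:

1. Search for a novelty witness for $Z^+$.
2. Apply Lemma 4 to its positive point.
3. Add to $Z^+$ the lexicographically first $w\in W$ with $\delta(w,z)>2k$ for all $z\in Z^+$.

Such a point $w$ exists by (1) and the second property in Lemma 4. Each member of $Z^+$ is within distance $k$ of an upper corner, and no two members can be within distance $k$ of the same corner. So $|Z^+|\le k$, and the total cost is $O(k^2\log k)$.

When the search fails, a corner may still be far from all members of $Z^+$. The next lemma says that it is nevertheless close to a majority vote of some of them.

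**Lemma 5.** *After Stage 1, every box $t=[l,u]$ of $L$ has a non-empty set $Z_t^+\subseteq Z^+$ and a set $E_t^+$ of at most $53k$ coordinates such that the following hold.*

1. *Every $z\in Z_t^+$ satisfies $z_j<u_j$ for at most $5k$ coordinates $j$.*
2. *For every $j\notin E_t^+$, more than half of the $z\in Z_t^+$ satisfy $z_j=u_j$.*

*Proof.* Let $x$ be a private point of $t$. Let $K$, with $|K|\le k$, separate it from the other boxes, and put $y=u[K\leftarrow x]$. Then $y\in L$, and $y+\varepsilon e_j\notin L$ for all $j\notin K$ and all $\varepsilon$. Choose $\varepsilon_j$ so small that $z_j>y_j$ implies $z_j\ge y_j+\varepsilon_j$ for all $z\in Z^+$.

Let $Z_0$ consist of the $z\in Z^+$ that satisfy $z_j<y_j$ for at most $4k$ coordinates. All of them have the first property.

Given a non-empty set $Z_i$, call $j\notin K$ *heavy* if $z_j>u_j$ for at least a quarter of the $z\in Z_i$. Suppose that there is a set $D_i$ of $32k$ heavy coordinates. The number of $j\in D_i$ with $z_j>u_j$ is at most $32k$ for each $z\in Z_i$, and it is at least $8k$ on average. So it exceeds $4k$ for at least an eighth of $Z_i$. Remove these points to obtain $Z_{i+1}$, and continue.

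If this process reached the empty set, it would do so within $1+\log_{8/7}k\le7\log k$ rounds. Then $y$ and $D=\bigcup_iD_i$ would give a novelty witness consistent with $L$, which is impossible after Stage 1. Hence the process stops at a non-empty set $Z_t^+$ with fewer than $32k$ heavy coordinates.

By the first property, there are at most $20k$ coordinates $j$ for which at least a quarter of $Z_t^+$ satisfies $z_j<u_j$. Let $E_t^+$ consist of these coordinates, the heavy ones, and $K$. At any other coordinate, less than a quarter of $Z_t^+$ lies on each side of $u_j$. ∎

We then run the mirror image of Stage 1. This yields a list $Z^-$ and sets $Z_t^-,E_t^-$ for the lower corners.

### 5.2 Stage 2: Recording Unexplained Faces

This stage maintains known sets $\Lambda^+,\Lambda^-$ of pairs $(j,a)$, where $j$ is a coordinate and $a\in A$. It also maintains a known set $J$ of coordinates that contains every $j$ occurring in these pairs. All three sets are initially empty.

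An *upper exit* is a pair $(y,q)$ with $y\in L$ and $q=y+\varepsilon e_j\notin L$. It is *explained* if there is a number $a\in[y_j,q_j)$ such that

- $(j,a)\in\Lambda^+$, or
- $a=z_j$ for some $z\in Z^+$ that satisfies $z_i\ge y_i$ for all $i\notin J$.

Stage 2 repeats the following round until the search fails:

1. Search for an unexplained upper exit $(y,q)$.
2. By optimization, replace $y$ with the last point of $L$ on the segment from $y$ to $q$.
3. Add $(j,y_j)$ to $\Lambda^+$ and $j$ to $J$. For every $z\in Z^+$ such that $\{i:z_i<y_i\}$ has at most $5k$ elements, add this set to $J$.

A round costs $3$ examples. The exit is still unexplained after step 2, since an explanation of the new pair would also explain the old one.

**Lemma 6.** *There are at most $63k^2$ rounds.*

*Proof.* Consider a round just after step 2, and charge it to a box $t=[l,u]$ of $L$ containing $y$. Since $y$ is the last point of $L$ on the segment, $u_j=y_j$.

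*Case 1: $j\in E_t^+$.* The pair $(j,u_j)$ is not yet in $\Lambda^+$ and is now added. This happens at most $53k$ times for $t$.

*Case 2: $j\notin E_t^+$.* More than half of the $z\in Z_t^+$ have $z_j=y_j$. As the exit is unexplained, each of them has a coordinate $i\notin J$ with $z_i<y_i\le u_i$. By $y\le u$ and Lemma 5, the set $\{i:z_i<y_i\}$ has at most $5k$ elements, so it is added to $J$.

Count the pairs $(z,i)$ with $z\in Z_t^+$, $i\notin J$ and $z_i<u_i$. Initially there are at most $5k|Z_t^+|$ of them. Their number never increases, and in this round it drops by more than $|Z_t^+|/2$. So Case 2 occurs at most $10k$ times for $t$. ∎

We then treat lower exits symmetrically, using $Z^-$, $\Lambda^-$ and the same set $J$. Enlarging $J$ keeps all upper exits explained. At the end, all exits are explained, $|\Lambda^\pm|=O(k^2)$ and $|J|=O(k^4)$.

For each coordinate $j$, the known set
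$$V_j=\{z_j:z\in Z^+\cup Z^-\}\cup\{a:(j,a)\in\Lambda^+\cup\Lambda^-\}$$
has $O(k^2)$ elements.

### 5.3 Stage 3: Counting the Remaining Concepts

**Lemma 7.** *After Stage 2, the following holds for every box $[l,u]$ of $L$ and every coordinate $j$. Either $(j,u_j)\in\Lambda^+$, or some $z\in Z^+$ satisfies $z_j=u_j$ and has $z_i<u_i$ for at most $k$ coordinates $i\notin J$. In particular, $u_j\in V_j$. The symmetric statement holds for $l$.*

*Proof.* Choose $\varepsilon$ such that the open interval $(u_j,u_j+\varepsilon)$ misses $V_j$. Since the box is maximal, $[l,u+\varepsilon e_j]$ contains a point $q'\notin L$.

Let $Q$, with $|Q|\le k$, separate $q'$ from all boxes of $L$. Then $j\in Q$ and $q=u[Q\leftarrow q']\notin L$. Lowering the $j$-th coordinate of $q$ to $u_j$ gives a point $y\in[l,u]$ that equals $u$ outside $Q$. The exit $(y,q)$ is explained, and the only possible value of $a$ is $u_j$. This is the assertion. ∎

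By Lemma 5, a box of $L$ arises from two majority votes by $O(k)$ corrections. Naming the corrected coordinates directly would take $O(k\log d)$ bits. The next lemma removes this last dependence on $d$.

**Lemma 8.** *After Stage 2, all boxes of $L$ belong to a known family of $2^{O(k\log k)}$ boxes.*

*Proof.* Fix a box $t=[l,u]$ of $L$. Let $m^+$ and $m^-$ be the coordinatewise lower medians of $Z_t^+$ and $Z_t^-$. Outside $E=E_t^+\cup E_t^-$ we have $u=m^+$ and $l=m^-$, and $|E|\le106k$.

We first choose a suitable private point. Call another box $[l',u']$ of $L$ *close* if $[l_j,u_j]\subseteq[l'_j,u'_j]$ for all but at most $107k$ coordinates $j$. Take a private point $x$ of $t$. For every close box, pick a coordinate that separates $x$ from it, and let $K_0$ be the set of these coordinates.

For every remaining box $[l',u']\neq t$, pick a coordinate $j\notin E\cup K_0$ with $[l_j,u_j]\not\subseteq[l'_j,u'_j]$, using a different coordinate each time. This is possible because there are more than $107k$ candidates. Change $x_j$ within $[l_j,u_j]$ so that $j$ separates $x$ from that box.

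Let $K$ consist of all picked coordinates, including $K_0$. Then $|K|\le k$, $K\cap E\subseteq K_0$, $x\in t$, and $K$ separates $x$ from all boxes of $L$ other than $t$.

Put $y^+=u[K\leftarrow x]$. Let $b^+$ be the coordinatewise minimum of those $z\in Z^+$ that dominate $y^+$ outside $J$, where the minimum of the empty set is $+\infty$. For $j\notin J\cup K$, the pair $(y^+,y^++\varepsilon e_j)$ is an exit. It is explained by a member of $Z^+$ because $j\notin J$. Choosing $\varepsilon$ as in Lemma 7, we obtain $b_j^+=u_j$. Defining $b^-$ symmetrically, we have
$$b_j^-=l_j\ \text{ and }\ b_j^+=u_j\quad\text{for }j\notin J\cup K,\tag{2}$$
$$b_j^-\le x_j\le b_j^+\quad\text{for }j\in K\setminus J.\tag{3}$$

Consider the following sets of coordinates:
$$\{i\notin J:b_i^+\ne m_i^+\},\qquad\{i\notin J:b_i^-\ne m_i^-\},$$
$$\{i\notin J:z_i<b_i^+\}\ \ (z\in Z^+),\qquad\{i\notin J:z_i>b_i^-\}\ \ (z\in Z^-).$$
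Let $G$ be the union of $J$ and all those among these sets that have at most $109k$ elements. Then $|G|=O(k^4)$.

We claim that $G$ contains every $j$ with $u_j\ne m_j^+$ or $l_j\ne m_j^-$. Such a coordinate lies in $E$, and we may assume $j\notin J$.

*Case 1: $j\notin K$.* By (2), $j$ lies in one of the first two sets. Both are contained in $E\cup K$, so they have at most $107k$ elements.

*Case 2: $j\in K_0$.* Then $j$ separates $x$ from a close box $[l',u']$. By symmetry, assume $x_j>u'_j$. Lemma 7, applied to this box, provides $z\in Z^+$ with $z_j=u'_j$. By (3), $z_j<b_j^+$.

For $i\notin J$, we have $z_i\ge u'_i\ge u_i=b_i^+$, where the three relations have at most $k$, $107k$ and $k$ exceptions respectively. So $\{i\notin J:z_i<b_i^+\}$ contains $j$ and has at most $109k$ elements. This proves the claim.

The vectors $m^\pm$ and $b^\pm$, and with them $G$, are determined by known data together with two subsets of $Z^+$ and two subsets of $Z^-$. This makes at most $2^{4k}$ possibilities. The box $t$ is obtained from $m^-$ and $m^+$ by at most $106k$ corrections. Each correction selects one of the two corners, a coordinate $j\in G$ and a value in $V_j$, for which there are $O(k^6)$ options. The bound follows. ∎

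### 5.4 The Resulting Bounds

**Theorem 2.** *For $A\in\{\mathbb R,\mathbb Z\}$,*
$$\Omega(k\min\{k,d\})\ \le\ \mathrm{PBTD}(\mathcal B_{k,d}(A))\ \le\ O(k\min\{k,d\}\log k).$$

*Proof.* We start with the upper bound. Stages 1 and 2 cost $O(k^2\log k)$. Lemma 8 applies to every concept of the resulting current class, with the same family of boxes. So this class has $2^{O(k^2\log k)}$ members, and halving finishes at cost $O(k^2\log k)$.

For $d<k$, skip Stage 1 and run Stage 2 with $Z^+=Z^-=\emptyset$. Each round records a new pair $(j,u_j)$ or $(j,l_j)$ of a box of $L$, so there are at most $2kd$ rounds. The proof of Lemma 7 does not use Stage 1, and it shows that all these pairs get recorded. This leaves at most $k^{2d}$ candidate boxes, and halving costs $O(kd\log k)$.

For the lower bound, we construct an $m^2$-cube from fewer than $7m$ terms over $4m$ Boolean variables. We use the sequential encoding of an at-most-one constraint [15]. On variables $x_1,\dots,x_m,s_1,\dots,s_m$, take the $3m-1$ terms
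$$x_j\bar s_j\ \ (j\le m),\qquad s_j\bar s_{j+1}\ \text{ and }\ s_jx_{j+1}\ \ (j<m),\qquad\bar x_1\cdots\bar x_m.$$
In an assignment that falsifies all of them, $x$ is a unit vector. Conversely, $x=e_a$ extends to such an assignment by setting $s_j=1$ exactly for $j\ge a$.

Take a second copy of these terms on variables $x',s'$, and let $M$ be the union of all $6m-2$ terms. Its complement splits into the $m^2$ non-empty sets $R_{ab}$ on which $x=e_a$ and $x'=e_b$. For any $I_a\subseteq\{1,\dots,m\}$, the term
$$x_a\wedge\bigwedge_{b\notin I_a}\bar x'_b$$
adds exactly $\bigcup_{b\in I_a}R_{ab}$ to $M$. Using one such term for each $a$ gives the cube. It is also a cube of unions of boxes in $\mathbb Z^{4m}$.

For $\mathbb R^{4m}$, replace each vertex by the closed unit cell centered at it. Terms then become boxes. Remove the thickened $M$ from each thickened $R_{ab}$. The remaining sets are non-empty, and we check that they are pairwise disjoint. A point common to two cells lies in the cell of every vertex of the subcube spanned by their centers. If the centers belong to different sets $R_{ab}$, then this subcube has a vertex with $x=0$ or $x'=0$, which lies in $M$.

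In either universe, further dimensions are added by taking products with $[0,1]$.

Now let $m=\min\{\lfloor k/7\rfloor,\lfloor d/4\rfloor\}$. If $m=0$, the $k$-cube from Section 2 suffices. Otherwise, $\lfloor k/(7m)\rfloor$ translated copies give a cube of dimension at least $km/14$. Lemma 1 completes the proof. ∎

By monotonicity, the upper bound also covers unions of axis-parallel hypercubes. For Boolean formulas we obtain the following.

**Corollary 1.** *For all $n$, $\mathrm{RTD}(\mathrm{DNF}_{k,n})=O(k^2\log k)$. For $n\ge k$, $\mathrm{RTD}(\mathrm{DNF}_{k,n})\ge\lfloor k/7\rfloor^2$.*

*Proof.* The class is a finite subclass of $\mathcal B_{k,n}(\mathbb Z)$. Examples outside $\{0,1\}^n$ are negative for all of its concepts, so they can be deleted from teaching sets. The lower bound is given by the Boolean cube above. ∎

## 6 Preference-based Teaching of Unions of Balls

For balls, the boundary of the target is cheap to locate. What can be expensive is to say which of the enclosed cavities are filled.

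**Lemma 9.** *For $L\in\mathcal S_{k,d}$, a plan can make known, at cost at most $6k$, a list of $O(k^2)$ spheres and points whose union $N$ contains the boundary $\partial L$.*

*Proof.* Start with the empty list. In round $i$, search for $y\in L$ and $q_i\notin L$ with $\|y-q_i\|<\mathrm{dist}(q_i,N)$. By optimization, find a point $p_i\in L$ nearest to $q_i$. It lies outside the current set $N$.

Add $p_i$ to the list. For every $h<i$, also add the sphere through $p_h$ and $p_i$ whose center lies on the line through $q_h$ and $p_h$, if there is one. It is unique, because a center $p_h+\lambda(p_h-q_h)$ must satisfy
$$\|p_h-p_i\|^2+2\lambda\langle p_h-q_h,\,p_h-p_i\rangle=0.$$

If a ball $B$ of $L$ contains $p_h$, then $p_h$ is its nearest point to $q_h$. So $p_h\in\partial B$, and the center of $B$ lies on the line through $q_h$ and $p_h$. As soon as $B$ contains two of the points $p_i$, we therefore have $\partial B\subseteq N$, and no later point can lie in $B$. Hence there are at most $2k$ rounds, each of cost $3$.

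Since $N$ is closed, a point of $\partial L\setminus N$ would make the search succeed. So $\partial L\subseteq N$ at the end. ∎

**Theorem 3.** *The following bounds are valid.*

1. *$\mathrm{PBTD}(\mathcal S_{k,d})=O(kd^2\log k)$ for all $d$.*
2. *$k\le\mathrm{PBTD}(\mathcal S_{k,d})\le8k$ for $d\ge k$.*
3. *$\mathrm{PBTD}(\mathcal S_{k,d})\ge kd/40$ for $d\le k/5$.*

*In particular, $\sup_d\mathrm{PBTD}(\mathcal S_{k,d})$ lies between $\Omega(k^2)$ and $O(k^3\log k)$.*

*Proof.* 1. Apply Lemma 9. Each component of $\mathbb R^d\setminus N$ lies inside or outside $L$, and $L$ is the closure of $L\setminus N$. So $L$ is determined by its labels on one known point from each component.

By a theorem of Warren [16], the complement of the zero set of a polynomial of degree $\Delta\ge1$ in $d$ variables has at most $6(2\Delta)^d$ components. Here $\Delta=O(k^2)$, so there are $r=k^{O(d)}$ components.

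Balls have VC-dimension $d+1$ [5]. By Sauer's lemma, they induce at most $(r+1)^{d+1}$ subsets of $r$ points. The current class thus has $2^{O(kd^2\log k)}$ members, and halving applies.

2. The lower bound was noted in Section 2. For the upper bound, apply Lemma 9 and fix a representation of $L$ by the minimum number of balls. For each listed sphere $\Sigma$, search for points $y\in L$ and $q\notin L$ that lie in a common open ball $U$ meeting no member of the list other than $\Sigma$. We claim that the successful spheres are exactly the boundaries of the balls of $L$. This determines $L$ at an additional cost of at most $2k$.

Let $B$ be a ball of $L$, and let $x\in B$ lie in no other ball of $L$. The centers span an affine space of dimension at most $k-1<d$. Moving from $x$ in a suitable direction orthogonal to this space increases the distances to all centers. We thereby reach a point of $\partial B$ outside all other balls.

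So a relatively open piece of $\partial B$ lies in $\partial L\subseteq N$. Points and other spheres meet $\partial B$ in nowhere dense subsets. Hence $\partial B$ is listed, and this piece has a point on no other member of the list. The search for $\partial B$ therefore succeeds.

Conversely, suppose that the search succeeds for a sphere $\Sigma$ that bounds no ball of $L$. Remove from $U$ the intersections of $\Sigma$ with the boundaries of the balls of $L$. These have codimension at least $2$. So the remainder is connected, and it still meets both $L$ and its complement. It thus contains a point of $\partial L$. This point lies on $\Sigma$ and on the boundary of a ball of $L$, which is a contradiction.

3. Let $a=\lceil(d+3)/2\rceil$ and $b=\lfloor(d+3)/2\rfloor$. The set
$$S=\Big\{(s,t)\in\mathbb R^a\times\mathbb R^b:\ \sum_is_i=\sum_jt_j=1,\ \ \|s\|^2+\|t\|^2=2\Big\}$$
is a $d$-dimensional sphere. Its only points without a negative coordinate are the points $v_{ij}=(e_i,e_j)$.

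Let $M$ be the union of the $a+b$ caps $\{s_i\le-\varepsilon\}$ and $\{t_j\le-\varepsilon\}$ of $S$. For small $\varepsilon>0$, these caps have non-empty interior in $S$. By compactness, we may also assume that every point of $S\setminus M$ is within $\ell_1$-distance $1/4$ of some $v_{ij}$. Let $R_{ij}$ be the part of $S\setminus M$ near $v_{ij}$.

For $i<a$ and a non-empty set $I\subseteq\{1,\dots,b\}$, the cap
$$\Big\{s_i+\sum_{j\in I}t_j\ge3/2\Big\}$$
adds exactly $\bigcup_{j\in I}R_{ij}$ to $M$. Using at most one such cap for each $i<a$, we obtain a cube of dimension $(a-1)b\ge d^2/4$ from at most $2a+b-1\le5d$ caps.

No cap contains $v_{a1}$. Stereographic projection from this point therefore turns all caps into closed balls of positive radius in $\mathbb R^d$. Finally, $\lfloor k/(5d)\rfloor\ge k/(10d)$ translated copies give a cube of dimension at least $kd/40$. ∎

## 7 Conclusions

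Overlaps do not destroy the dimension-free character of preference-based teaching: for boxes, balls and halfspaces, a number of examples polynomial in $k$ suffices in every dimension. For boxes and balls, overlaps do destroy linearity in $k$. In both lower bounds, some objects form a mask that leaves quadratically many openings, which the other objects fill independently. Boxes can do this in all sufficiently high dimensions. Balls lose this ability once $d\ge k$, and halfspaces never have it.

We do not know whether the factor $\log k$ in Theorem 2 is necessary, nor whether $kd$ is the right order for balls when $d\le k/5$. Our preference relations also rely on well-orderings and on halving. It would be interesting to see whether the bound of Corollary 1 can be attained by a student who runs in polynomial time.

## References

1. A. Blum, L. Hellerstein, N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *J. Comput. Syst. Sci.* 50, 1995.
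2. A. Blum, S. Rudich. Fast learning of $k$-term DNF formulas with queries. *J. Comput. Syst. Sci.* 51, 1995.
3. N. Bshouty. Exact learning Boolean functions via the monotone theory. *Inf. Comput.* 123, 1995.
4. T. Doliwa, G. Fan, H. U. Simon, S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *JMLR* 15, 2014.
5. R. M. Dudley. Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points. *Adv. Math.* 31, 1979.
6. Z. Gao, D. Kirkpatrick, C. Ries, H. U. Simon, S. Zilles. Preference-based teaching of unions of geometric objects. *ALT*, 2017.
7. Z. Gao, C. Ries, H. U. Simon, S. Zilles. Preference-based teaching. *JMLR* 18, 2017. arXiv:1702.02047.
8. S. Goldman, H. D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.* 52, 1996.
9. S. Hanneke, A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.
10. L. Hu, R. Wu, T. Li, L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. *COLT*, 2017.
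11. D. Kirkpatrick, H. U. Simon, S. Zilles. Optimal collusion-free teaching. *ALT*, 2019.
12. A. Kumar, A. Singla, Y. Yue, Y. Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.
13. H. K. Lee, R. Servedio, A. Wan. DNF are teachable in the average case. *Machine Learning* 69, 2007.
14. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
15. C. Sinz. Towards an optimal CNF encoding of Boolean cardinality constraints. *CP*, 2005.
16. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
17. S. Zilles, S. Lange, R. Holte, M. Zinkevich. Models of cooperative teaching and learning. *JMLR* 12, 2011.
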